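# Dynamic Interday and Intraday Scheduling: A Short Proof by Pooling and Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zacharias, Liu, and Begen (2022) solved a restriction and a relaxation of the joint interday and intraday scheduling problem by reducing each to a one-dimensional wait-list problem. We give a short proof of this result. The setting is theirs: an infinite discounted horizon, an initially empty book, i.i.d. demand, a linear delay cost, and a nonnegative multimodular intraday cost (with a minimizer, in the case of the restriction). We make explicit one condition without which their policies are undefined: the wait-list rule must serve a lone patient. The main step pools two optimal service plans and deals their patients out alternately. It requires neither value iteration nor any convexity of the value function. One uncrossing inequality supplies the intraday facts, including the reduction of constrained local search to unconstrained submodular minimization.

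**Keywords:** dynamic programming • discrete convexity • sample-path methods • appointment scheduling

## 1. Introduction

A clinic that books an appointment promises the patient both a day and a time. The day determines how long the patient waits at home, and the time affects how smoothly the workday runs. A dynamic model that honors both promises must carry the whole appointment book in its state.

Zacharias, Liu, and Begen (2022), henceforth ZLB, showed how to work with a single number instead. Their central result (their theorem 2) concerns *sequentially refinable intraday scheduling* (SRIS), in which every day fills its slots in a fixed order. An optimal SRIS book is obtained by repeatedly applying the optimal rule of a scalar wait-list problem. A companion result (their theorem 4) treats *reoptimized intraday scheduling* (ROIS), in which days are binding but times are not. The two optimal costs bracket that of the joint problem.

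We prove both results, for an infinite horizon and an initially empty book, from two observations.

- **Across days.** Pool the patients served by optimal plans for wait-lists $z$ and $z+1$, and deal them alternately into two new plans. The new plans are again optimal. It follows that the number served and the number left waiting are both nondecreasing in $z$, so no booking ever has to be revoked.
- **Within a day.** Draw schedules with $b-1$ and $b+1$ patients as two crossing paths. Their lower and upper envelopes are schedules with $b$ patients each and no greater total cost. It follows that the daily cost is convex in $b$ under both paradigms.

We assume that the wait-list rule serves a lone patient. This is automatic when an optimal static schedule is nonempty. When it fails, the formulas of ZLB leave some patient without an appointment.

Section 2 reviews earlier work, and Section 3 sets up the models. Section 4 contains the main theorem. Section 5 derives the performance guarantee and the local search result. Proofs are in Appendix A.

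## 2. Related Literature

### 2.1. Interday and Allocation Scheduling

Structural results for allocation scheduling appear in Gerchak et al. (1996) and Huh et al. (2013). Truong (2015) discovered *successive refinability*: iterating the allocation rule produces an advance schedule whose commitments cost nothing. That idea is Truong's, and it is the last step of our proof.

Monotone policies with bounded sensitivity are usually obtained by propagating convexity through the optimality equation; see, for example, Li and Yu (2014). A continuous analogue is the monotonicity of consumption and savings in the income fluctuation problem (Schechtman 1976). Our argument belongs instead to the sample-path tradition surveyed by Liu et al. (1995).

### 2.2. Multimodularity and Discrete Convexity

Hajek (1985) introduced multimodularity and related it to submodularity in cumulative coordinates; see also Murota (2005) and Moriguchi and Murota (2019). Our Lemma 2 is this known relation on the nonnegative orthant, and we include its proof. The ROIS half of Lemma 3 also follows from the projection theorem for $\mathrm L^\natural$-convex functions (Murota 2003, theorem 7.11).

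Rounding an average up and down is the operation behind discrete midpoint convexity (Favati and Tardella 1990, Murota 2003). Recombining two optimal solutions into two others is a device familiar from Topkis (1978). Theorem 2 specializes the standard reduction for ring families in Schrijver (2000), and we claim no new idea there.

### 2.3. Positioning and Contribution

The closest work is ZLB together with Truong (2015), whose results we describe as ZLB report them. That route has five ingredients:

1. convexity of the value function, by backward induction and a limit in the horizon;
2. submodularity of the one-step objective, followed by the proof of Truong's theorem 3;
3. Truong's theorems 5 and 6;
4. directional convexity from Zacharias and Yunes (2020), for SRIS;
5. the continuous extension of Altman et al. (2000), for ROIS.

Here one sample-path comparison replaces the first two, a few lines replace the third, and one crossing argument replaces the last two. The only outside result used for the main theorem is the optimality principle stated in Section 3.2, which ZLB already need in order to define their policies. We know of no earlier proof of the theorem along these lines.

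## 3. Dynamic Programming Framework

### 3.1. Interday and Intraday Scheduling Model

A *schedule* $\mathbf x\in\mathbb Z_+^n$ lists the number of patients in each of $n$ slots, and $|\mathbf x|$ is their total. Its intraday cost $g(\mathbf x)\ge0$ is *multimodular*. This means that, with $\mathbf e_0=\mathbf e_{n+1}=\mathbf 0$,

$$g(\mathbf x)+g(\mathbf x+\mathbf v+\mathbf w)\le g(\mathbf x+\mathbf v)+g(\mathbf x+\mathbf w)\tag{1}$$

for all distinct $\mathbf v,\mathbf w\in\{\mathbf e_i-\mathbf e_{i+1}:0\le i\le n\}$ such that the four arguments lie in $\mathbb Z_+^n$.

A *book* $\mathbf X$ is a sequence of schedules, called its rows, with a finite total number $|\mathbf X|$ of patients. Let $\theta(\mathbf X)$ be its sequence of row sizes, and let $\zeta(\mathbf X)$ be the book with its first row deleted. Day $t=1,2,\dots$ proceeds as follows.

**Step 1.** The book $\mathbf X_t$ and the demand $d_t\in\mathbb Z_+$ are observed. Demands are i.i.d. copies of $d$.

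**Step 2.** The scheduler chooses a book $\mathbf Z_t\ge\mathbf X_t$ with $|\mathbf Z_t|=|\mathbf X_t|+d_t$.

**Step 3.** The cost $c_a|\mathbf Z_t|+g(\mathbf z_{t1})$ is paid, where $c_a\ge0$ and $\mathbf z_{t1}$ is the first row of $\mathbf Z_t$.

**Step 4.** The book becomes $\mathbf X_{t+1}=\zeta(\mathbf Z_t)$.

The horizon is infinite, and costs are discounted by $\gamma\in(0,1)$. We write $V(\mathbf X,d)$ for the optimal expected cost of this *joint problem*.

### 3.2. Allocation Scheduling Model

Fix a function $c:\mathbb Z_+\to\mathbb R_+$. In allocation scheduling only the size of the wait-list is recorded. Suppose that it is $z$ on day 1, that day's demand included, and put $D_t=d_2+\dots+d_t$, with $D_1=0$.

A *plan from $z$* is a sequence of integers $0=B_0\le B_1\le\cdots$ such that $B_t\le z+D_t$ and $B_t$ depends only on $d_2,\dots,d_t$. Here $B_t$ counts the patients served in the first $t$ periods. The cost of the plan is

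$$\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[c_a(z+D_t-B_{t-1})+c(B_t-B_{t-1})\big].\tag{2}$$

Let $W(z)$ be the infimum of (2) over all plans from $z$.

We use the following standard principle. In a discounted Markov decision process with countably many states, finite action sets, and nonnegative costs, the optimal cost satisfies the optimality equation, and every stationary rule attaining its minimum is optimal (Strauch 1966; Bertsekas 2012, section 4.1). Here the equation is

$$W(z)=\min_{b\in\{0,\dots,z\}}\big\{c_az+c(b)+\gamma\,\mathbb E\,W(z-b+d)\big\}.\tag{3}$$

Let $\pi(z)$ be the largest minimizer, and let $\rho(z)=z-\pi(z)$ be the number left waiting. A plan that starts with $b$ costs at least the expression in braces. Hence every optimal plan from $z$ has $B_1\le\pi(z)$. Allowing fractional $b$, as the notation of ZLB does, changes neither $W$ nor $\pi$ at integer states; see Appendix B.

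**Lemma 1.** *If $c$ is convex, then $\pi(z+1)-\pi(z)\in\{0,1\}$ for all $z$. Equivalently, $\pi$ and $\rho$ are both nondecreasing.*

## 4. The Two Scheduling Paradigms

### 4.1. Intraday Templates

Each paradigm rests on a *template*, that is, a sequence of schedules $(\mathbf y_b)_{b\ge0}$ with $|\mathbf y_b|=b$.

For SRIS, assume as ZLB do that $g$ has a minimizer. Choose one, let $\bar b$ be its size, and call it $\mathbf s_{\bar b}$. Working outward from $\bar b$, let $\mathbf s_b$ be a cheapest schedule of size $b$ subject to

$$\mathbf s_b\le\mathbf s_{b+1}\quad\text{if } b<\bar b,\qquad\qquad \mathbf s_b\ge\mathbf s_{b-1}\quad\text{if } b>\bar b.$$

Thus $\mathbf 0=\mathbf s_0\le\mathbf s_1\le\cdots$. The *SRIS problem* is the joint problem with every row of every $\mathbf Z_t$ required to belong to this template. Its optimal cost is $V^s$, taken to be infinite if no policy is feasible.

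For ROIS, let $\mathbf r_b$ be a cheapest schedule of size $b$. The *ROIS problem* is the joint problem with $\mathbf Z_t\ge\mathbf X_t$ weakened to $\theta(\mathbf Z_t)\ge\theta(\mathbf X_t)$. Its optimal cost is $V^r$.

A *path* is an integer vector $p=(p_0,\dots,p_n)$ with $p_0\le\dots\le p_n$. Its schedule is $(p_1-p_0,\dots,p_n-p_{n-1})$, and $F(p)$ denotes the cost $g$ of that schedule. The coordinatewise minimum $p\wedge q$ and maximum $p\vee q$ of two paths are again paths.

**Lemma 2.** *For all paths $p$ and $q$, $\;F(p\wedge q)+F(p\vee q)\le F(p)+F(q)$.*

**Lemma 3.** *The functions $b\mapsto g(\mathbf s_b)$ and $b\mapsto g(\mathbf r_b)$ are convex on $\mathbb Z_+$.*

### 4.2. Optimal Policies

Let $\mathbf y$ be either template, and take $c(b)=g(\mathbf y_b)$ in Section 3.2. For $z\in\mathbb Z_+$, define the book

$$\mathbf Y(z)=\big(\mathbf y_{\pi(z)},\ \mathbf y_{\pi(\rho(z))},\ \mathbf y_{\pi(\rho^2(z))},\ \dots\big).\tag{4}$$

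Each row applies $\pi$ to the patients not placed in earlier rows. This is the book prescribed in theorems 2 and 4 of ZLB.

**Theorem 1.** *Consider the SRIS problem with $\mathbf y=\mathbf s$, or the ROIS problem with $\mathbf y=\mathbf r$. Assume that $\mathbf X_1=\mathbf 0$ and $\pi(1)=1$. Then the policy*

$$\mathbf Z_t=\mathbf Y(|\mathbf X_t|+d_t)$$

*is feasible. From every state that it reaches, it is optimal and has cost $W(|\mathbf X_t|+d_t)$. All rows of its books belong to the template, and their sizes are nonincreasing.*

The case $n=1$ of ROIS is the theorem of Truong (2015) as quoted by ZLB, for a nonnegative convex daily cost with $\pi(1)=1$.

ZLB do not state the condition $\pi(1)=1$. The next result shows that their formula requires it and that it is mild.

**Proposition 1.** *(i) If $\pi(1)=0$, then $|\mathbf Y(z)|<z$ for every $z\ge1$, so (4) fails to book all patients. (ii) If $c(1)-c(0)\le\gamma c_a/(1-\gamma)$, then $\pi(1)=1$. In particular, $\pi(1)=1$ for both templates whenever $\bar b\ge1$.*

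Without the condition, an optimal policy need not exist. Take $g(\mathbf x)=|\mathbf x|$, $c_a=0$, and $d\equiv1$. Every policy has positive cost, whereas booking everyone $k$ days ahead has a cost that tends to zero as $k\to\infty$.

## 5. Performance Guarantee and Computation

Superscripts $s$ and $r$ on $W$ and $\pi$ indicate the template.

**Corollary 1.** *We have $V^r\le V\le V^s$ at every state. Suppose that $\pi^s(1)=1$ and that SRIS reaches the state $(\mathbf X,d)$ from the empty book. Then, with $z=|\mathbf X|+d$,*

$$W^r(z)\le V(\mathbf X,d)\le W^s(z).$$

*If $0<W^r(z)<\infty$, the relative optimality gap of SRIS is therefore at most $(W^s(z)-W^r(z))/W^r(z)$.*

ZLB compute $\mathbf r_b$ by local search. Let $v$ be a path with $v_0=0$ and $v_n=b$, and let $\mathbf 1_A$ be the indicator vector of a set $A$ of coordinates. Their two local problems, one for each sign, are

$$\min\big\{F(v\pm\mathbf 1_A):\ A\subseteq\{1,\dots,n\},\ \ v\pm\mathbf 1_A\text{ is a path ending at } b\big\}.\tag{$\mathrm P^\pm$}$$

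Lemma 2 also yields their theorem 3, with an explicit reduction.

**Theorem 2.** *Suppose that $g$ is given by a value oracle. Each of $(\mathrm P^+)$ and $(\mathrm P^-)$ can be solved in polynomial time by one unconstrained minimization of a submodular set function on at most $n-1$ elements.*

Here we use the theorem that a submodular function on all subsets of a finite set, given by a value oracle, can be minimized in strongly polynomial time (Schrijver 2000).

## 6. Conclusion

The reduction of SRIS and ROIS to a scalar problem rests on two ways of splitting a pair of solutions more evenly. Uncrossing makes the daily cost convex. Alternate dealing then makes both the service rule and the residual wait-list monotone, and this is all that advance booking requires. The gap of less than 1% reported by ZLB remains a numerical finding, which our argument does not address.

## Appendix A. Proofs

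**Proof of Lemma 1.** If $c_a>0$ and $\mathbb E[d]=\infty$, then $W\equiv\infty$ and $\pi(z)=z$. Otherwise, serving nobody has finite cost, so $W$ is finite.

Let $B$ and $B'$ be the plans that $\pi$ generates from $z$ and from $z+1$ on the same demands. Put

$$L_t=\Big\lfloor\frac{B_t+B'_t}{2}\Big\rfloor,\qquad U_t=\Big\lceil\frac{B_t+B'_t}{2}\Big\rceil .$$

Both sequences are nondecreasing and use only past demands. Because $(B_t+B_t')/2\le z+D_t+\tfrac12$, $L$ is a plan from $z$ and $U$ is a plan from $z+1$.

We have $L+U=B+B'$. So in every period the new pair pays the same total delay cost as the old pair and serves the same total number of patients. As $U_t-L_t\in\{0,1\}$, the numbers that $L$ and $U$ serve in a period differ by at most one. By convexity, such an even split minimizes the sum of the two values of $c$.

Hence $L$ and $U$ together cost at most $W(z)+W(z+1)$, and both are optimal. This gives $L_1\le\pi(z)$ and $U_1\le\pi(z+1)$. But $L_1+U_1=\pi(z)+\pi(z+1)$, so both are equalities, and $\pi(z+1)-\pi(z)=U_1-L_1\in\{0,1\}$. □

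**Proof of Lemma 2.** Raising coordinate $i$ of a path by one adds $\mathbf e_i-\mathbf e_{i+1}$ to its schedule. So (1) is the desired inequality for two unit raises in different coordinates.

Climb from $p\wedge q$ to $p$ by unit raises, always raising the rightmost coordinate that is still too low. Every vector $p^0,\dots,p^K$ visited is a path. Climb from $p\wedge q$ to $q$ in the same way, through $q^0,\dots,q^{K'}$. The two climbs change disjoint sets of coordinates, so the paths $w^{k,l}=p^k\vee q^l$ satisfy

$$F(w^{k,l})+F(w^{k+1,l+1})\le F(w^{k+1,l})+F(w^{k,l+1}).$$

Summing over $0\le k<K$ and $0\le l<K'$ leaves only the four corners, which are $p\wedge q$, $p\vee q$, $p$, and $q$. □

**Proof of Lemma 3.** Let $\mathbf y$ be either template and let $b\ge1$. Draw $\mathbf y_{b-1}$ as a path $p$ from height $1$ to height $b$. Draw $\mathbf y_{b+1}$ as a path $q$ from height $0$ to height $b+1$. Then $p\wedge q$ runs from $0$ to $b$, and $p\vee q$ runs from $1$ to $b+1$. Their schedules $\mathbf x$ and $\mathbf x'$ thus both have size $b$.

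Both are candidates in the minimization that defines $\mathbf y_b$. For $\mathbf r$ this is immediate. For $\mathbf s$, each increment of $p\wedge q$ or $p\vee q$ lies between the corresponding increments of $p$ and $q$. Hence $\mathbf s_{b-1}\le\mathbf x,\mathbf x'\le\mathbf s_{b+1}$, which suffices whether $b<\bar b$, $b=\bar b$, or $b>\bar b$. By Lemma 2,

$$2g(\mathbf y_b)\le g(\mathbf x)+g(\mathbf x')\le g(\mathbf y_{b-1})+g(\mathbf y_{b+1}).\qquad\square$$

**Proof of Theorem 1.** *Lower bound.* Any feasible policy started at $(\mathbf X,d)$ induces a plan from $|\mathbf X|+d$ that serves $|\mathbf z_{t1}|$ patients in period $t$. The plan has the same delay cost. Also $g(\mathbf z_{t1})\ge c(|\mathbf z_{t1}|)$, with equality for SRIS. So the policy costs at least $W(|\mathbf X|+d)$.

*Feasibility.* By Lemmas 3 and 1, $\pi$ and $\rho$ are nondecreasing. Since $\pi(1)=1$, we have $\rho(z)<z$ for all $z\ge1$. The iterates of $\rho$ therefore reach zero, and $|\mathbf Y(z)|=z$. From (4),

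$$\zeta(\mathbf Y(z))=\mathbf Y(\rho(z)),\qquad\text{and each row size }\pi(\rho^k(z))\text{ is nondecreasing in }z.$$

The first fact, together with $\mathbf X_1=\mathbf Y(0)$, shows inductively that $\mathbf X_t=\mathbf Y(|\mathbf X_t|)$. The second then gives $\theta(\mathbf Z_t)\ge\theta(\mathbf X_t)$, as ROIS requires. For SRIS it gives $\mathbf Z_t\ge\mathbf X_t$, because $\mathbf s_0\le\mathbf s_1\le\cdots$. Row sizes are nonincreasing along a book because $\rho^{k+1}(z)\le\rho^k(z)$.

*Optimality.* In each period the policy serves $\pi(|\mathbf Z_t|)$ patients at intraday cost $c(\pi(|\mathbf Z_t|))$. Its cost is therefore that of $\pi$, which equals the lower bound. □

**Proof of Proposition 1.** Suppose that $\pi(1)=0$. By Lemmas 3 and 1, $\rho(z)\ge\rho(1)=1$ for all $z\ge1$. The iterates of $\rho$ never reach zero, which proves (i).

For the same reason, the plan $B$ that $\pi$ generates from $z=1$ always leaves someone waiting. Adding one to every $B_t$ with $t\ge1$ therefore gives another plan. Its cost is that of $B$ plus $c(1)-c(0)-\gamma c_a/(1-\gamma)$. Under the hypothesis of (ii), the new plan is optimal and starts with $1>\pi(1)$, a contradiction.

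Finally, if $\bar b\ge1$, then $c(\bar b)\le c(0)$, and convexity gives $c(1)\le c(0)$. □

**Proof of Corollary 1.** The three problems have the same costs and nested sets of feasible policies, so $V^r\le V\le V^s$. The lower bound in the proof of Theorem 1 holds from any book and gives $W^r(z)\le V^r(\mathbf X,d)$. Theorem 1 gives $V^s(\mathbf X,d)=W^s(z)$, which is the cost of SRIS. □

**Proof of Theorem 2.** Obtain paths $v^\pm$ from $v$ by adding $\pm1$ to coordinates $1,\dots,n-1$ and truncating to $[0,b]$. The feasible points of $(\mathrm P^\pm)$ are exactly the paths $w$ with $p\le w\le q$, where $(p,q)=(v,v^+)$ or $(v^-,v)$, respectively. Let $N=\{i:p_i<q_i\}\subseteq\{1,\dots,n-1\}$.

For $i\in N$, let $u^i$ be $q$ with its coordinates $j\le i$ capped at $p_i$. This is the greatest feasible path whose $i$th coordinate is $p_i$, and $u^i+\mathbf 1_{\{i\}}$ is also feasible. Let $M$ be the largest of $0$ and the numbers $F(u^i)-F(u^i+\mathbf 1_{\{i\}})$ for $i\in N$.

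If $w$ and $w+\mathbf 1_{\{i\}}$ are feasible, then Lemma 2 applied to $w+\mathbf 1_{\{i\}}$ and $u^i$ gives

$$F(w+\mathbf 1_{\{i\}})-F(w)\ge F(u^i+\mathbf 1_{\{i\}})-F(u^i)\ge-M.$$

Comparable feasible paths are joined by unit raises, as in the proof of Lemma 2. Hence, writing $\sigma$ for the sum of coordinates, $G=F+M\sigma$ is nondecreasing on feasible paths. It is also submodular by Lemma 2.

For $A\subseteq N$, let $w(A)$ be the running maximum of $p+\mathbf 1_A$, which is a feasible path. Define

$$\Phi(A)=G(w(A))-M\sigma(p+\mathbf 1_A).$$

We have $w(A\cup A')=w(A)\vee w(A')$ and $w(A\cap A')\le w(A)\wedge w(A')$. Since $G$ is nondecreasing and submodular, $\Phi$ is submodular on all subsets of $N$.

Moreover, $\Phi(A)\ge F(w(A))$, with equality when $p+\mathbf 1_A$ is a path. So if $A$ minimizes $\Phi$, then $w(A)$ solves the local problem. Computing $M$ takes at most $2(n-1)$ evaluations of $g$, and each value of $\Phi$ takes one evaluation and $O(n)$ further operations. □

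## Appendix B. Fractional Allocations

Extend $c$ by linear interpolation, and let $B$ be a real-valued plan from an integer $z$. We apply the usual threshold rounding; see Chen et al. (2014) for related integrality results.

For $\xi\in[0,1)$, the sequence $\lfloor B_t+\xi\rfloor$ is an integer plan. When $\xi$ is uniform, its $t$th term has mean $B_t$. Its $t$th increment has mean $B_t-B_{t-1}$ and equals the floor or the ceiling of that number. The average cost of these integer plans is thus the cost of $B$, so $W(z)$ is unchanged.

If $B$ is optimal, then almost all of the rounded plans are optimal, and hence $\lceil B_1\rceil\le\pi(z)$. The largest optimal first action is therefore still $\pi(z)$.
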